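# Constraint-Coupled Optimization in Õ((n+p)r^{2/3}) Local Solves with Known Coupling Subspaces: A Posterior-Mean Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convex problem $\min\sum_{i=1}^n(f_i(x_i)+g_i(x_i))+h(\sum_{i=1}^nA_ix_i)$, where each $A_i$ has $p$ rows and rank at most $r$. We count local solves, that is, the number of times an agent minimizes its private cost at a posted price. Suppose that $h$, the column spaces of the $A_i$, and bounds on an optimal price and on the agents' responses are known. We prove that a randomized method then finds a dual solution of relative accuracy $\epsilon$, with probability $2/3$, using $O((n+p)r^{2/3}\log^7((n+p)/\epsilon))$ local solves. No smoothness, strong convexity or conditioning assumption is needed. For $n\ge p$, the average agent performs $\tilde O(r^{2/3})$ solves, compared with $\tilde O(r)$ for the best earlier condition-free method. We also prove two high-accuracy lower bounds, for $r$ at least polylogarithmic in $n$. If the column spaces are hidden and $r^3\le p\le n$, then $\tilde\Omega(nr)$ solves are necessary. If they are known and $r\le p\le n$, then $\tilde\Omega(n\sqrt r)$ are necessary. Our method comes from the minimax theorem and is not computationally efficient.

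**Index Terms.** Coupled constraints, dual decomposition, oracle complexity, randomized algorithms, martingales, lower bounds.

## I. Introduction

We consider $n$ agents that jointly solve

$$
\min_{x_i\in\mathbb R^{d_i},\ y\in\mathbb R^p}\ \sum_{i=1}^n\big(f_i(x_i)+g_i(x_i)\big)+h(y)\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=y. \tag{P1}
$$

The convex cost $F_i=f_i+g_i$ is known only to agent $i$, and the convex function $h$ is public. Resource allocation, model predictive control and learning with partitioned features all lead to (P1) [1].

Dual methods access $F_i$ by posting a price $\lambda\in\mathbb R^p$ and having the agent solve

$$
\min_{x_i}\ F_i(x_i)+\langle\lambda,A_ix_i\rangle. \tag{1}
$$

We call this a *local solve*. The agent reports the optimal value and its consumption $A_ix_i$. We ask how many local solves are needed for high accuracy when the costs and the coupling are arbitrary.

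Agent $i$ reacts only to the component of $\lambda$ in $V_i=\operatorname{Range}(A_i)$. Write $r_i=\dim V_i\le\min(d_i,p)$ and $r=\max_ir_i$. Optimizing against one such agent can already take order $r_i$ solves, so $\sum_ir_i$ is a natural guess for the answer. We show that this guess is too large by a polynomial factor when agents are at least as numerous as coupling constraints.

**Table I.** Local solves needed for high accuracy. Logarithmic factors and mild size conditions are omitted.

| Result | Subspaces $V_i$ | Local solves |
|---|---|---|
| Cutting planes [3] | not needed | $\tilde O(np)$ |
| Dong et al. [4], linear coupling | known | $\tilde O(nr)$ |
| **Theorem 1** | known | $\tilde O((n+p)r^{2/3})$ |
| **Theorem 2**, $r^3\le p\le n$ | hidden | $\tilde\Omega(nr)$ |
| **Theorem 3**, $r\le p\le n$ | known | $\tilde\Omega(n\sqrt r)$ |

### A. Related Works

Earlier high-accuracy guarantees are of two kinds.

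1. **Bounds with condition numbers.** Li and Lau [1] accelerate a second dual of (P1). For strongly convex, smooth $f_i$ and general $g_i$ and $h$, their primal guarantee is asymptotic. Their linear rates require $h^*$ to be smooth. They also require either strong convexity of $h^*$, or $g_i=0$ together with a rank condition. Yarmoshik et al. [2] obtain optimal first-order rates for smooth, strongly convex costs with affine coupling. All these rates depend polynomially on condition numbers.

2. **Condition-free bounds.** A cutting-plane method [3] polls every agent $\tilde O(p)$ times. The closest work to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [4]. They minimize a sum of convex functions, the $i$-th depending on $r_i$ known coordinates, with $\tilde O(\sum_ir_i)$ subgradient queries. Their method covers blocks tied by known linear equations, and [5] gives a weighted version. The order $\sum_ir_i$ is unavoidable for mutually orthogonal subspaces, but in that case $p\ge\sum_ir_i$.

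We borrow several ideas. Passing to a Bayesian problem through the minimax theorem, and then charging losses to information, comes from bandit theory [8], [9]. We use Lewis's position [10] and Burkholder's square-function inequality [11]. The exponent $2/3$ also appears in ball-oracle acceleration [6], [7].

Our lower bounds hide a chain of constraints among the agents, as in [7], [12]. Theorem 2 also uses pointer chasing [14] and the binary-search argument of [15]. Theorem 3 uses a masking function in the spirit of the wall function of [13].

### B. Contributions

1. **Fewer solves than local dimensions.** Theorem 1 gives the bound $\tilde O(\sum_ir_i^{2/3}+pr^{2/3})$. For equal ranks and every $n\ge p$, this improves on [4] by a factor $r^{1/3}$, up to logarithms. The main tool is a cutting-plane theorem for posterior means under an arbitrary finitely supported prior (Lemma 5).

2. **The cost of hiding the coupling matrices.** The matrices $A_i$ are private in [1]. Theorem 2 shows that the improvement is impossible when $r^3\le p\le n$ and their column spaces can be learned only through local solves.

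We do not determine the best exponent for known subspaces. It lies between $1/2$ and $2/3$. We count local solves only, and make no claim about running time or network rounds.

Section III develops the method and Section IV analyzes it. Section V states the complexity bounds. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the standard Euclidean norm, and $h^*$ is the Fenchel conjugate of $h$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Mutual information and relative entropy are $I(\cdot\,;\cdot)$ and $\mathrm{KL}(\cdot\|\cdot)$. Logarithms are natural. The letters $C,C_0,C_1$ denote absolute constants.

### B. Two Inequalities

**Lemma 1** (Burkholder [11]). Let $(M_l)_{l\ge0}$ be a martingale in a Hilbert space with norm $|\cdot|$, and suppose $\mathbb E|M_l|\le R$ for all $l$. Then, for every $u>0$,

$$
\mathbb P\Big(\sum_{l\ge1}|M_l-M_{l-1}|^2\ge u^2\Big)\le 3R/u .
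$$

**Lemma 2.** Let $X$ be a real random variable with $\mathbb E|X|\le u$, and let $\xi$ be an independent standard Gaussian. Then $I(X;X+\xi)\le Cu\log(e+1/u)$.

*Proof.* Let $Z$ be the integer nearest to $X$. Then $\mathbb E|Z|\le2u$ and $\mathbb E(X-Z)^2\le u/2$. The geometric law maximizes entropy on the nonnegative integers for a given mean. Hence the entropy of $Z$ is at most
$$\log(1+2u)+2u\log(1+1/(2u))+2u\log2.$$
The information is at most this entropy plus $I(X;X+\xi\mid Z)$, and the latter is at most $\frac12\mathbb E(X-Z)^2$. ∎

## III. Algorithm Development

### A. Basic Assumptions

Let $-\phi_i(\lambda)$ be the optimal value of (1). The dual of (P1) is

$$
\min_\lambda\ \Phi(\lambda)=h^*(\lambda)+\sum_{i=1}^n\phi_i(\lambda). \tag{2}
$$

**Assumption 1.** The functions $F_i$ and $h$ are closed, proper and convex, and $A_i\ne0$. There are numbers $D,G>0$ such that:

1. Problem (P1) has a primal-dual optimal pair $(x^*,\lambda^*)$ with zero duality gap and $\|\lambda^*\|\le D$.
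2. For every $\|\lambda\|\le D$, problem (1) has a minimizer. The agent uses a fixed choice $x_i(\lambda)$ of minimizer, and $\|A_ix_i(\lambda)\|\le G$.

Strong convexity and Slater's condition, as assumed in [1], imply Assumption 1 for some $D$ and $G$.

A local solve returns $\phi_i(\lambda)$ and the subgradient $-A_ix_i(\lambda)$. Thus $\phi_i$ is $G$-Lipschitz on the ball of radius $D$, and it depends only on the projection of $\lambda$ onto $V_i$. We call $\lambda$ an *$\epsilon$-optimal price* if

$$
\|\lambda\|\le D\quad\text{and}\quad\Phi(\lambda)-\Phi(\lambda^*)\le\epsilon GD .
$$

**Assumption 2.** The party that posts the prices knows $h$, $D$, $G$ and $V_1,\dots,V_n$.

**Remark 1.** Any convex $G$-Lipschitz function $\phi_i$ on $\mathbb R^p$ that depends only on the projection onto $V_i$ arises in this way. Let the columns of $A_i$ be an orthonormal basis of $V_i$, and set $F_i(x)=\phi_i^*(-A_ix)$. If $h^*$ is a linear function restricted to the ball of radius $D$, Assumption 1 holds. So (2) includes the finite-sum problem of [4].

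### B. A Posterior-Mean Approach

Fix the public data and $\epsilon\in(0,1/2]$. Rescale so that $D=1/2$ and $G=n^{-1/2}$. After $n$ initial solves, we may subtract constants and assume $\phi_i(0)=0$. Put $\zeta=\epsilon/(48n^{3/2})$.

**Lifting.** In $\mathbb R^p\times\mathbb R^n$, define

$$
W=(\lambda^*,\phi_1(\lambda^*),\dots,\phi_n(\lambda^*)),\qquad U_i=V_i\times\mathbb Re_i,
$$

$$
K_i=\{(\lambda,t):\ \|\operatorname{proj}_{V_i}\lambda\|\le D,\ \ \phi_i(\lambda)\le t_i+2\zeta\}.
$$

Then $\|W\|\le1$. Each $K_i$ is closed and convex, contains $W$, and satisfies $K_i=K_i+U_i^\perp$. Let $\Pi_i$ be the orthogonal projection onto $U_i$.

**Rounding.** Cover the price ball by finitely many closed subsets, called cells, of diameter at most $\zeta/4$. Assign each price to one cell containing it. In each cell, fix a *representative* that minimizes $h^*$ over the cell.

To *query* agent $i$ at $z=(\lambda,t)$, with $\|\lambda\|\le D$, request a local solve at the representative of $\lambda$. Round the resulting tangent downward, by at most $\zeta/2$ on the ball, to a member $\ell$ of a fixed finite set of $1$-Lipschitz affine functions. Then $\ell\le\phi_i$ on the ball and $\ell(\lambda)\ge\phi_i(\lambda)-\zeta$. The method retains only $\ell$. There are two outcomes.

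- If $t_i>\ell(\lambda)-\zeta$, the query is *accepted*. In this case $z\in K_i$.
- Otherwise it is *rejected*. The affine function $a(\lambda',t')=t_i'-\ell(\lambda')$ then satisfies

$$
a(z)\le-\zeta,\qquad a(W)\ge0,\qquad\|\nabla a\|\le2. \tag{3}
$$

Rounding turns the design of a method into a finite game.

**Lemma 3.** Suppose that, for every finitely supported prior on instances, some randomized method makes at most $Q$ queries and outputs an $\epsilon$-optimal representative with probability at least $2/3$ over the prior and its coins. Then one randomized method achieves this on every instance.

*Proof.* See Appendix A. ∎

From now on, the instance is drawn from a known, finitely supported prior. Thus $W$ is random, and its posterior mean is a martingale.

### C. Exploring Around the Posterior Mean

The next lemma attaches a local ball to a posterior. One random query tests whether this ball lies in $K_i$. Set
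$$\beta_i=\sqrt{2\log(1000(r_i+1))},\qquad R_i=8\beta_i(r_i+1).$$

**Lemma 4.** Let $\mu$ be a finitely supported law of $W$, with mean $c$, and fix $i$. There exist a subspace $X\subseteq U_i$, a Euclidean norm $|\cdot|$ on $X$, and a random weight function $\rho$ with $\frac12\le\rho\le\frac32$ and $\mathbb E_\mu\rho=1$, with the following properties. Extend $|\cdot|$ by $+\infty$ outside $X$, let $B$ be its unit ball, and put $z=\mathbb E_\mu[\rho(W)W]$.

1. $\mathbb E_\mu|\Pi_i(W-c)|\le R_i$.
2. If $K=K+U_i^\perp$ is closed and convex and $c+B\not\subseteq K$, then $\mathbb P(z\notin K)\ge1/4$.

*Proof.* See Appendix B. ∎

### D. The Posterior-Mean Averaging Method

For a large constant $C_0$, set

$$
L=\Big\lceil C_0\log\frac{n+p}\epsilon\Big\rceil,\qquad T=2^L,\qquad k_i=\lceil(48R_iL)^{2/3}\rceil,\qquad w_i=256\,nk_iL .
$$

The method takes $T$ steps, most of which make no query. Let $\mu_s$ be the posterior law of $W$ at the start of step $s$, and let $c_s$ be its mean. Write $|\cdot|_{i,s}$ and $B_{i,s}$ for the norm and ball that Lemma 4 assigns to $\mu_s$.

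Each agent divides the steps into consecutive *runs*. Each run is divided into *windows* of lengths $w_i,2w_i,4w_i,\dots$. The last window may be cut short, and "length" always means nominal length. A run has at most $L$ windows.

Every window starts without a *reference point*. In a window other than the first of its run, we use two further terms.

- A vector $v\in U_i$ is *long* if $|v|_{i,s'}>k_i$ for more than half of the steps $s'$ of the preceding window.
- Agent $i$ is *stale* at step $s$ if it has no reference point, or if its reference point $u$ makes $\Pi_i(c_s-u)$ long.

An agent is never stale in the first window of a run.

**Algorithm 1** (for a given prior). Start a run for every agent. For $s=1,\dots,T$:

1. Choose an agent $i$ uniformly and toss a fair coin. Let $w$ be the length of its current window.
2. On heads, with probability $w_i/w$, make an *exploration query* to $i$ at the random point $z$ of Lemma 4.
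3. On tails, if $i$ is stale, make a *tracking query* to $i$ at $c_s$. If it is accepted, $c_s$ becomes the reference point.
4. End the run of $i$ if the query was rejected. Also end it if this was the $(k_i+1)$-th tracking query of the window, which we call an *overflow*. The next run starts at step $s+1$.

Output $\bar c=\frac1T\sum_{s=1}^Tc_s$.

**Remark 2.** The exponent $2/3$ balances two effects. A martingale of size $R$ typically makes at most about $(R/k)^2$ moves of length $k$. With about $k$ exploration queries, only a $1/k$ fraction of a window can violate $K_i$ unnoticed. The balls of the preceding window absorb errors of length $k$ on such a fraction. The total cost $(R/k)^2+k$ is smallest near $k=R^{2/3}$.

## IV. Convergence Analysis: Rejections, Queries and Accuracy

Let $\mathcal F_s$ be generated by the coins of steps $1,\dots,s$ and the answers before step $s$. Let $\mathcal F_{T+1}$ be the full history. Then $c_s=\mathbb E[W\mid\mathcal F_s]$.

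Every query point has the form $\mathbb E_{\mu_s}[\rho W]$, with $\frac12\le\rho\le\frac32$ and $\mathbb E_{\mu_s}\rho=1$. By (3), a rejection gives $\frac12\int a_+\,d\mu_s+\zeta\le\frac32\int a_-\,d\mu_s$. Therefore

$$
\int a_-\,d\mu_s\ \ge\ \max\Big\{\frac14\int|a|\,d\mu_s,\ \frac\zeta2\Big\}. \tag{4}
$$

The posterior need not be log-concave, so such a cut may remove almost no probability mass. Even so, the expected number of cuts is nearly linear in the dimension.

**Lemma 5.** Let $W$ be a finitely supported random vector in the unit ball of $\mathbb R^N$. Let $\mu_s$ be its conditional laws along a filtration $(\mathcal F_s)$. Suppose that on an event $E_s\in\mathcal F_{s+1}$ there is an $\mathcal F_{s+1}$-measurable affine function $a$ satisfying (4), $a(W)\ge0$ and $\|\nabla a\|\le2$. If $0<\zeta\le1$ and $L\ge C\log(2/\zeta)$, then

$$
\sum_s\mathbb P(E_s)=O(NL^4).
$$

*Proof.* See Appendix C. ∎

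Lemma 5 controls the runs that end in rejection. Lemma 1 controls those that end in overflow. Together they bound the number of queries.

**Lemma 6.** Algorithm 1 makes $O\big((\sum_ir_i^{2/3}+pr^{2/3})L^7\big)$ queries and has $O((n+p)L^4)$ runs, both in expectation.

*Proof.* See Appendix D. ∎

Individual posterior means may lie far outside $K_i$. Their average is close to every $K_i$.

**Lemma 7.** For every $i$, $\mathbb E\operatorname{dist}(\bar c,K_i)\le\zeta$.

*Proof.* See Appendix E. ∎

## V. Overall Complexities

### A. Upper Bound

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1/2]$. There is a randomized method that, on every instance, returns an $\epsilon$-optimal price with probability at least $2/3$ and uses

$$
O\Big(\Big(\sum_{i=1}^nr_i^{2/3}+p\,r^{2/3}\Big)\log^7\frac{n+p}\epsilon\Big)
$$

local solves.

If every $F_i$ is also $\mu_f$-strongly convex, then $n$ further solves give, on the same event, a point $x$ with $\|x-x^*\|^2\le2\epsilon GD/\mu_f$.

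*Proof.* See Appendix F. ∎

**Remark 3.** Theorem 1 is a worst-case statement, and the prior appears only in its proof. In the strongly convex setting of [1], it gives polylogarithmic dependence on the primal accuracy for arbitrary $g_i$ and $h$. The quantities $\mu_f$, $G$ and $D$ enter only through logarithms.

### B. Lower Bounds

In both results, $n\ge2$ and the method may post any price in $\mathbb R^p$. It knows $h$, and it knows $D$ and $G$, which are specified in the proofs. It must return an $\epsilon$-optimal price with probability at least $2/3$ on every instance that satisfies Assumption 1 and has ranks at most $r$.

**Theorem 2.** Suppose $r\ge C\log^2n$, $r^3\le p\le n$ and $\epsilon\le n^{-3}$. A method that is not given $V_1,\dots,V_n$ needs $\Omega(nr/\log^2n)$ local solves in the worst case.

*Proof.* See Appendix G. ∎

For example, take $n=p=r^3$ and $\epsilon=n^{-3}$. Then $\tilde O(r^{11/3})$ solves suffice with known subspaces, while $\tilde\Omega(r^4)$ are necessary with hidden ones.

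**Theorem 3.** Suppose $C\log n\le r\le p\le n$ and $\epsilon\le n^{-3}$. Even a method that is given $V_1,\dots,V_n$ needs $\Omega(n\sqrt{r/\log n})$ local solves in the worst case.

*Proof.* See Appendix H. ∎

## VI. Conclusions

When $n\ge p$ and the coupling subspaces are known, the dual of (P1) can be solved to high accuracy with $\tilde O(r^{2/3})$ local solves per agent on average. With hidden subspaces, $\tilde\Omega(r)$ solves per agent can be necessary. It remains open whether the exponent $2/3$ can be lowered to $1/2$, and whether Theorem 1 can be achieved in polynomial time.

## Appendix A. Proof of Lemma 3

A deterministic method is a decision tree of depth at most $Q$. Its nodes name an agent and a cell, its edges name rounded answers, and its leaves name representatives. There are finitely many such trees.

Each instance determines a zero-one vector recording which trees succeed on it. Keep one instance for each vector that occurs. This gives a finite zero-sum game.

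For every distribution on the retained instances, fixing the coins of the assumed method yields a tree with success probability at least $2/3$. By von Neumann's minimax theorem, some distribution on trees has this success probability on every retained instance, and hence on every instance. ∎

## Appendix B. Proof of Lemma 4

Let $Y=\Pi_i(W-c)$ with $W\sim\mu$, and let $X$ be the span of its values. If $X=\{0\}$, take $\rho=1$.

Otherwise, minimize $\mathbb E_\mu\|SY\|-\log|\det S|$ over invertible linear maps $S$ of $X$. A minimizer exists because the values of $Y$ span $X$. Equip $X$ with the inner product $(u,v)=\langle Su,Sv\rangle$ and its norm $\|\cdot\|_S$. Put $\hat Y=Y/\|Y\|_S$, with $\hat Y=0$ when $Y=0$. Differentiating along $(I+tH)S$, for arbitrary $H$, gives Lewis's identities

$$
\mathbb E_\mu[Y(\hat Y,v)]=v\quad(v\in X),\qquad\mathbb E_\mu\|Y\|_S=\dim X\le r_i+1. \tag{5}
$$

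Set $|\cdot|=8\beta_i\|\cdot\|_S$. This proves the first claim.

Let $\xi$ be a standard Gaussian vector of $(X,\|\cdot\|_S)$. Let $\psi(W)$ be $(\hat Y,\xi)/(4\beta_i)$ clipped to $[-\frac14,\frac14]$, and put $\rho=1+\psi-\mathbb E_\mu\psi$. By (5),

$$
4\beta_i\Pi_i(z-c)=4\beta_i\mathbb E_\mu[\psi Y]=\xi-\Delta,
$$

where the clipping error satisfies $\mathbb E_\xi\|\Delta\|_S\le(r_i+1)e^{-\beta_i^2/2}=0.001$.

Suppose $c+B\not\subseteq K$. By separation, there is $b\in X$ with $\|b\|_S=1$ such that $(b,v)<1/(8\beta_i)$ whenever $v\in X$ and $c+v\in K$.

We have $(b,\xi)\ge0.6$ with probability above $0.27$. We have $\|\Delta\|_S>0.1$ with probability at most $0.01$. So $(b,\Pi_i(z-c))\ge1/(8\beta_i)$ with probability at least $1/4$. Since $K=K+U_i^\perp$, this event implies $z\notin K$. ∎

## Appendix C. Proof of Lemma 5

Put $\Gamma=C_1L^2$, $J=\lceil\log_2(64/\zeta)\rceil$, and $\sigma_j=2^j/(8\Gamma)$ for $0\le j\le J$. We use one potential for each $\sigma=\sigma_j$.

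**The potential.** For a law $\mu$ of $W$ and a positive definite matrix $P$, let $Y=W+P^{-1/2}\xi$, where $\xi$ is an independent standard Gaussian vector. Define

$$
\Psi_\sigma(\mu)=\min_{P\succ0}\Big\{\sigma I(W;Y)-\tfrac12\log\det P+\sigma^2\zeta^2\operatorname{tr}P\Big\}. \tag{6}
$$

The objective is continuous and tends to infinity when an eigenvalue of $P$ tends to $0$ or $\infty$. So the minimum is attained.

Dropping the information term gives $\Psi_\sigma\ge N\log(\sigma\zeta)$. For an upper bound, take $P=(1+\sigma)^{-2}I$ and use $I(W;Y)\le\frac12\mathbb E[W^\top PW]$. This gives $\Psi_\sigma\le2N+N\log(1+\sigma)$. Thus $\Psi_\sigma$ takes values in an interval of length $O(NL)$.

**The optimal noise is small along every cut.** Let $P$ attain (6) for $\mu$. Let $a$ be affine, with gradient $b\ne0$, $\|b\|\le2$ and $m=\int|a|\,d\mu\ge\zeta/2$. Put $v^2=b^\top P^{-1}b$. We claim that

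$$
v\le C_1L\sigma m. \tag{7}
$$

Compare $P$ with $P'=P+bb^\top/v^2$. The determinant doubles, and the trace increases by at most $4/v^2$.

Observing $W$ with noise precision $P'$ is equivalent to observing both $Y$ and $a(W)/v+\xi'$, for a fresh scalar standard Gaussian $\xi'$. These observations are independent given $W$. So the information increases by at most that of the second observation. Optimality of $P$ now gives

$$
\tfrac12\log2\le\sigma I\big(a(W)/v\,;\,a(W)/v+\xi'\big)+4\sigma^2\zeta^2/v^2 .
$$

If (7) fails, Lemma 2 applies with $u=1/(C_1L\sigma)$. Since $C_1L\sigma\le16/\zeta$, we have $\log(e+1/u)\le L$. The right side is then at most $C/C_1+16/(C_1L)^2$. This is a contradiction for large $C_1$, which proves (7).

**The decrease in one step.** Let $P$ attain (6) for $\mu_s$ and $\sigma_j$. Let $\nu_j$ and $\nu_j'$ be the convolutions of $\mu_s$ and $\mu_{s+1}$ with $\mathcal N(0,P^{-1})$. Then $\nu_j=\mathbb E[\nu_j'\mid\mathcal F_s]$.

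The information in (6) is the differential entropy of $Y$ minus that of the noise. Using the same $P$ as a candidate for $\mu_{s+1}$ therefore gives

$$
\Psi_{\sigma_j}(\mu_s)-\mathbb E[\Psi_{\sigma_j}(\mu_{s+1})\mid\mathcal F_s]\ \ge\ \sigma_j\,\mathbb E[\mathrm{KL}(\nu_j'\|\nu_j)\mid\mathcal F_s]. \tag{8}
$$

Now work on $E_s$, with its function $a$ and with $m=\int|a|\,d\mu_s$. The function $a$ is nonconstant, by (4) and $a(W)\ge0$. Let $H=\{y:a(y)\le-Lv\}$.

The measure $\mu_{s+1}$ is supported on $\{a\ge0\}$, so $\nu_j'(H)\le e^{-L^2/2}$. By (7), $Lv\le2^jm/8$. Hence

$$
\nu_j(H)\ge\tfrac12q_j,\qquad\text{where }q_j=\mu_s\{a_-\ge2^jm/8\}.
$$

The variational formula for relative entropy, applied to $-\mathbf 1_H$, gives

$$
\mathrm{KL}(\nu_j'\|\nu_j)\ge\tfrac12\nu_j(H)-\nu_j'(H)\ge\tfrac14q_j-e^{-L^2/2}. \tag{9}
$$

**Summing over scales.** On the unit ball, $a_-\le4$, because $a(W)\ge0$ and $\|\nabla a\|\le2$. Also $2^{J+1}m/8>4$. A dyadic decomposition and (4) give

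$$
\frac m4\le\int a_-\,d\mu_s\le\frac m8+\frac m8\sum_{j=0}^J2^jq_j .
$$

Thus $\sum_j\sigma_jq_j\ge1/(8\Gamma)$. Since $\sum_j\sigma_j\le32/(\Gamma\zeta)$, inequality (9) implies

$$
\sum_j\sigma_j\mathrm{KL}(\nu_j'\|\nu_j)\ge\frac1{64\Gamma}\qquad\text{on }E_s .
$$

Off $E_s$, this sum is nonnegative. Summing (8) over $j$ and $s$ and taking expectations gives
$$\sum_s\mathbb P(E_s)\le64\Gamma(J+1)\cdot O(NL)=O(NL^4).\qquad ∎$$

## Appendix D. Proof of Lemma 6

**Overflows.** Condition on $\mathcal F_{s_0}$, where a run of agent $i$ starts at step $s_0$. Write $k=k_i$. The positions of the run's possible windows are now fixed. Consider one of them, other than the first.

Let $\tau_0\le\dots\le\tau_k$ be the steps of the tracking queries that this run makes in the window. Set $\tau_l=T+1$ if that query does not occur. These are stopping times.

Fix a step $s'$ of the preceding window. Conditionally on $\mathcal F_{s'}$,

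$$
M_l=\Pi_i(c_{\tau_l}-c_{s'})=\mathbb E[\Pi_i(W-c_{s'})\mid\mathcal F_{\tau_l}]
$$

is a martingale. By Lemma 4 and Jensen's inequality, its expected $|\cdot|_{i,s'}$-norm is at most $R_i$. By Lemma 1, the event

$$
\sum_{l=1}^k|M_l-M_{l-1}|_{i,s'}^2\ge k^3/4 \tag{10}
$$

has probability at most $6R_i/k^{3/2}$.

If the window overflows, all $k$ differences $\Pi_i(c_{\tau_l}-c_{\tau_{l-1}})$ are long. So more than half of the pairs $(l,s')$ satisfy $|M_l-M_{l-1}|_{i,s'}>k$. At least a quarter of the steps $s'$ then have at least $k/4$ such indices $l$, and these steps satisfy (10).

By Markov's inequality, the window overflows with probability at most $24R_i/k^{3/2}\le1/(2L)$. Hence the run ends in overflow with conditional probability at most $1/2$.

Let $b_i$ be the expected number of rejections by agent $i$, and let $N_i$ be its expected number of runs. We obtain $N_i\le1+b_i+N_i/2$, so $N_i\le2(1+b_i)$.

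**Rejections.** Fix a set $S$ of agents. Their cuts involve only the price coordinates and the coordinates $t_i$ with $i\in S$. Applying Lemma 5 to this part of $W$ gives

$$
\sum_{i\in S}b_i=O((p+|S|)L^4). \tag{11}
$$

Taking $S$ to be the set of all agents proves the bound on runs.

**Queries.** A window has at most $k_i+1$ tracking queries. Each step of a window of length $w$ makes an exploration query to $i$ with probability $128k_iL/w$. So the window has at most $128k_iL$ exploration queries in conditional expectation.

A run has at most $L$ windows, and $k_i=O(r_i^{2/3}L)$. Therefore agent $i$ receives $O((1+b_i)r_i^{2/3}L^3)$ queries in expectation. Apply (11) to each set $\{i:2^j\le r_i<2^{j+1}\}$ and sum over $j\le\log_2r$. The terms containing $p$ form a geometric series, and the stated bound follows. ∎

## Appendix E. Proof of Lemma 7

Fix $i$ and write $k=k_i$. Call step $s$ *safe* if $c_s+B_{i,s}\subseteq K_i$.

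**There are few unsafe steps.** Condition on the instance and on the history before an unsafe step in a window of length $w$. A point outside $K_i$ is always rejected. By Lemma 4, the run therefore ends at this step with probability at least $32kL/w$.

For the window to contain more than $w/(16k)$ unsafe steps, the run must survive the first $w/(16k)$ of them. This has probability at most $e^{-2L}$. There are at most $T$ windows. So, except with probability $e^{-L}$,

$$
\text{every window of length }w\text{ has at most }w/(16k)\text{ unsafe steps.} \tag{12}
$$

**Safe steps absorb the errors.** Assume (12). We assign a point $y_s\in K_i$ to every step.

Call an unsafe step *exceptional* if it lies in the first window of a run or if the agent is stale. For these steps, set $y_s=W$.

Consider any other unsafe step $s$, in a window of length $w$. Let $y_s$ be the reference point. It was accepted, so it lies in $K_i$. The error $e_s=\Pi_i(c_s-y_s)$ is not long.

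Let $S_s$ be the set of safe steps $s'$ in the preceding window with $|e_s|_{i,s'}\le k$. That window is complete and has length $w/2$. Hence

$$
|S_s|\ge\frac w4-\frac w{32k}\ge\frac w8 .
$$

Send the vector $e_s/|S_s|$ to each step of $S_s$.

For a safe step $s'$, let $y_{s'}$ be $c_{s'}$ plus all the vectors it receives. They come only from the next window of the same run. By (12), their sum has $|\cdot|_{i,s'}$-norm at most

$$
\frac w{16k}\cdot\frac{8k}w=\frac12 .
$$

So $y_{s'}\in K_i$.

In the sum $\Pi_i\sum_s(c_s-y_s)$, everything cancels except the contributions of the exceptional steps. Each of these has norm at most $2$. Since $K_i$ is convex and invariant under $U_i^\perp$,

$$
\operatorname{dist}(\bar c,K_i)\le\frac2T\cdot\#\{\text{exceptional steps}\}.
$$

**Exceptional steps are negligible.** Each run has at most $w_i$ steps in its first window. Each stale step produces a tracking query with probability $1/(2n)$. By Lemma 6, the expected number of exceptional steps is at most $((n+p)L)^C$.

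The distance is always at most $2$, because $W\in K_i$. Thus

$$
\mathbb E\operatorname{dist}(\bar c,K_i)\le2e^{-L}+2^{1-L}((n+p)L)^C\le\zeta
$$

when $C_0$ is large. ∎

## Appendix F. Proof of Theorem 1

Fix a finitely supported prior, run Algorithm 1, and write $\bar c=(\bar\lambda,\bar t)$. Each $c_s$ is a conditional mean of $W$. Jensen's inequality gives

$$
\mathbb E\Big[h^*(\bar\lambda)+\sum_i\bar t_i\Big]\le\mathbb E\,\Phi(\lambda^*).
$$

The definition of $K_i$ and Lipschitz continuity give
$$\phi_i(\bar\lambda)\le\bar t_i+2\zeta+\sqrt2\operatorname{dist}(\bar c,K_i).$$

Let $\hat\lambda$ be the representative of $\bar\lambda$. Passing to $\hat\lambda$ does not increase $h^*$, and it increases each $\phi_i$ by at most $\zeta/4$. By Lemma 7,

$$
\mathbb E[\Phi(\hat\lambda)-\Phi(\lambda^*)]\le4n\zeta=\epsilon GD/6 .
$$

The gap is nonnegative, so it exceeds $\epsilon GD$ with probability at most $1/6$.

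Stop the method, with an arbitrary output, if it is about to exceed six times the query bound of Lemma 6. This happens with probability at most $1/6$. Lemma 3 now proves the first assertion. The $n$ initial solves are within the stated bound.

For the second assertion, return to the original scaling and let $x_i=x_i(\hat\lambda)$. Strong convexity gives

$$
F_i(x_i^*)+\langle\hat\lambda,A_ix_i^*\rangle\ge-\phi_i(\hat\lambda)+\frac{\mu_f}2\|x_i^*-x_i\|^2 .
$$

Sum over $i$, and add the inequality $h(y^*)-\langle\hat\lambda,y^*\rangle\ge-h^*(\hat\lambda)$, where $y^*=\sum_iA_ix_i^*$. The left side becomes the optimal value $-\Phi(\lambda^*)$. Hence $\frac{\mu_f}2\|x-x^*\|^2\le\Phi(\hat\lambda)-\Phi(\lambda^*)$. ∎

## Appendix G. Proof of Theorem 2

In this appendix and the next, notation is local and a query means an exact local solve. We specify instances through Remark 1. By averaging over the coins, it suffices to defeat every deterministic method on a random instance. We extend each method arbitrarily to inconsistent sequences of answers.

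**The instance.** For a small constant $c>0$, put

$$
m=\lfloor r/3\rfloor,\quad M=nm,\quad q=\Big\lfloor\frac m{20\log n}\Big\rfloor,\quad k=\Big\lfloor\frac{cm}{\log^2n}\Big\rfloor,\quad\tau=\sqrt{20\log n}.
$$

Draw the following independently and uniformly:

- sign vectors $u_1,\dots,u_M\in\{\pm1\}^p$;
- sign vectors $b_{il}\in\{\pm1\}^p$, for $i\le n$ and $l\le m$;
- a permutation $\pi$ of the *vertices* $1,\dots,M$;
- an owner $o(j)\in\{1,\dots,n\}$ for each vertex $j$.

*Link* $j$ is the function $\langle u_j-u_{\pi(j)},\lambda\rangle$, with endpoints $j$ and $\pi(j)$. Define

$$
\phi_i(\lambda)=\max\Big\{\tau,\ \ \max_l4\tau|\langle b_{il},\lambda\rangle|,\ \ \max_{j:\,o(j)=i}\langle u_j-u_{\pi(j)},\lambda\rangle\Big\}.
$$

Call the middle terms *masks*. The agent answers with the first maximal piece in a fixed order that puts links last. Let $h^*(\lambda)=-\langle u_1,\lambda\rangle/k$ on the unit ball, and $+\infty$ outside. We take $D=1$ and $G=4\tau\sqrt p$.

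With probability at least $1-ne^{-m/3}$, each agent owns at most $2m$ links, so all ranks are at most $r$.

Let the method make at most $Q=\lfloor nk/100\rfloor$ queries. A vertex is *discovered* when a link with that endpoint is first returned. Vertex $1$ is discovered at time $0$. Put $v_t=\pi^t(1)$, and let $T_t$ be its discovery time, which may be infinite.

**Masks hide the links.** With probability at least $1-n^{-3}$, the following two statements hold. Call this event $\mathcal G$.

(a) For each $j\ne1$, we have $|\langle u_j,\lambda\rangle|\le\tau\|\lambda\|$ at every query up to and including the discovery of $j$. The same holds at the output if $j$ is never discovered.

(b) At each of the first $q$ queries to any agent $i$, we have $\max_l|\langle b_{il},\lambda\rangle|\ge\|\lambda\|/2$.

For (a), delete the links with endpoint $j$. The resulting execution is independent of $u_j$, and it makes the same queries as the true one until $j$ is discovered. Hoeffding's inequality bounds each failure probability by $2n^{-10}$, and there are at most $n^4$ events.

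For (b), fix $i$ and a sequence $l_1,\dots,l_q$. Answer the $a$-th query to $i$ using only mask $l_a$ among its masks. The first $q$ queries to $i$ are then independent of at least $m-q$ masks.

By the Paley–Zygmund inequality, each of those masks satisfies the required bound at a given query with probability at least $3/16$. For some sequence, this execution agrees with the true one. So (b) fails with probability at most $nq\,m^q(13/16)^{m-q}\le n^{-4}$.

On $\mathcal G$, these statements imply:

(c) A link is not returned at one of the first $q$ queries to its owner, unless one of its endpoints was discovered earlier.

For $t<k$, let $S_t$ be the time of the first query to $o(v_t)$ that either comes after $T_t$ or is not among that agent's first $q$ queries. Set $S_t=\infty$ if there is none.

**Later vertices are rarely discovered early.** We claim that

$$
\mathbb P(T_{t'}<S_t)=O(k/m)\qquad(0\le t<t'\le k). \tag{13}
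$$

Draw an independent uniform vertex $j$. If $v_0,\dots,v_t,j$ are distinct, form $\pi'$ by exchanging the images of $v_t$ and $j$. Otherwise, set $\pi'=\pi$. For fixed $j$, this is an involution. Hence $(\pi',j)$ has the same law as $(\pi,j)$.

An execution discovers at most $2Q+1$ vertices. So, except with probability $O(k/m)$, all of the following hold:

- the vertices $v_0,\dots,v_k,j$ are distinct, and both executions satisfy $\mathcal G$;
- the execution on $\pi$ never discovers $\pi(j)$;
- the execution on $\pi'$ never discovers $\pi'(j)=v_{t+1}$ or $(\pi')^{t'-t}(j)=v_{t'}$.

On this event, we show by induction that the two executions return the same pieces before time $S_t$. They can first differ only by returning link $j$ or link $v_t$. Neither execution ever returns link $j$.

A query to $o(v_t)$ before $S_t$ is among its first $q$ queries, and $v_t$ has not been discovered earlier. The other endpoint of link $v_t$ is $v_{t+1}$ or $\pi(j)$, depending on the execution. Neither is discovered in the common history. By (c), link $v_t$ is not returned.

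Thus $v_{t'}$ is not discovered before $S_t$, which proves (13).

**Finding an owner takes time.** For $d\ge0$,

$$
\mathbb P(S_t<\infty,\ S_t\le T_t+d)\le\frac dn+\frac Q{qn}+O(k/m)=\frac dn+O\Big(\frac c{\log n}\Big). \tag{14}
$$

Indeed, on $\mathcal G\cap\{T_{t+1}\ge S_t\}$, link $v_t$ is not returned before $S_t$. The queries through time $S_t$ are then those of the execution with this link deleted.

That execution is independent of $o(v_t)$. In it, at most $Q/q$ agents receive more than $q$ queries. At most $d$ agents are queried within time $d$ after the discovery of $v_t$. Together with (13), this proves (14).

**Some vertex remains undiscovered.** Call a pair $t<t'$ *ordered* if $T_t\le S_t\le T_{t'}$. By (13) and (14) with $d=0$, a pair fails to be ordered with probability $O(c/\log n)$.

Place $0,\dots,k-1$ in a balanced binary search tree. Call $t$ *good* if it forms an ordered pair with each of its ancestors and $S_t\ge T_t+n/20$. For small $c$, each index is good with probability at least $0.94$. So at least $k/2$ indices are good with probability at least $0.88$.

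If $t<t'$ are good, their lowest common ancestor lies between them, possibly at an end. Comparing through it gives $T_{t'}\ge S_t\ge T_t+n/20$. The last good index therefore has discovery time at least $(k/2-1)n/20>Q$. Its vertex is never discovered.

**The output is inaccurate.** Suppose $\mathcal G$ holds and $v_t$ is undiscovered for some $t<k$. Let $\hat\lambda$ be an output in the unit ball. Each link is at most $\tau+\sum_i(\phi_i-\tau)$. Summing the links $v_0,\dots,v_{t-1}$ and using (a) gives

$$
k(\Phi(\hat\lambda)-n\tau)\ge-(k+1)\tau. \tag{15}
$$

For comparison, put $K=8k$ and

$$
\lambda^\circ=\frac\tau{2p}\sum_{t=0}^K(K-t)u_{v_t}.
$$

Since $r^3\le p$, we have $\tau^4K^3\le p/4$ for small $c$. With probability at least $0.99$, the vertices $v_0,\dots,v_K$ are distinct, and Hoeffding's inequality gives

$$
|\langle u_{v_t},\lambda^\circ\rangle-\tau(K-t)/2|\le\frac{\tau^2}2\sqrt{K^3/p}\le\frac14\qquad(t\le K),
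$$

while every other $u_j$ and every $b_{il}$ has inner product at most $1/4$ in absolute value with $\lambda^\circ$.

These estimates imply $\|\lambda^\circ\|\le1$ and $\phi_i(\lambda^\circ)=\tau$ for all $i$. They also give $k(\Phi(\lambda^\circ)-n\tau)\le-4k\tau+1/4$. By (15), the output has gap at least $\tau>\epsilon GD$.

With probability above $0.8$, the instance has ranks at most $r$ and the method fails. Since $Q=\Omega(nr/\log^2n)$, the theorem follows. ∎

## Appendix H. Proof of Theorem 3

**The instance.** For a small constant $c>0$, put

$$
k=\lfloor c\sqrt{r/\log n}\rfloor,\qquad m=\lfloor r/(k+1)\rfloor,\qquad\delta^2=\frac{20\log n}m,\qquad\gamma=3\delta^2 .
$$

Then $k\ge1$ and $8k\delta^2\le1$. Let every $V_i$ be the span of the first $r$ coordinates. Within it, choose disjoint blocks $\lambda_0,\dots,\lambda_k$ of dimension $m$.

Draw independent uniform unit vectors $v_0,\dots,v_k\in\mathbb R^m$ and independent uniform agents $i_1,\dots,i_k$. Define

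$$
N_t(y)=\max\{\langle a,y\rangle:\|a\|\le1,\ \langle a,v_t\rangle\le\delta\},\qquad\ell_t=\delta\langle v_t,\lambda_t\rangle,
$$

$$
\omega=\max\{1,N_0(\lambda_0),\dots,N_k(\lambda_k)\},\qquad\phi_i=\omega+\sum_{t=1}^k\max\{\gamma\omega,\ \mathbf 1[i_t=i](\ell_{t-1}-\ell_t)\}.
$$

Agents return the subgradient of least norm. Let $h^*=-\ell_0$ on the ball of radius $D=\sqrt{k+1}/\delta$, and $+\infty$ outside. We may take $G=k+1$, so $GD\le n^2$. Note that $N_t(y)=\|y\|$ whenever $\langle v_t,y\rangle\le\delta\|y\|$.

**A simulated execution.** Keep a counter $t$, initially $0$. On a query to agent $i$, first increase $t$ for as long as $t<k$ and $i_{t+1}=i$. Then answer with a modified $\phi_i$: for all $s>t$, replace $N_s$ by the Euclidean norm and $\mathbf 1[i_s=i]$ by $0$.

Allow at most $nk/40$ queries. While the counter equals $t$, the method learns about $i_{t+1}$ only by testing agents. With conditional probability at least $3/4$, this stage takes at least $\lfloor n/4\rfloor$ further queries.

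Reaching $k$ within the budget requires at least $0.8k$ shorter stages. By Markov's inequality, this has probability at most $5/16$.

Until the counter reaches $s$, the simulation is independent of $v_s$. By concentration on the sphere and a union bound, the following holds with probability at least $1-n^{-3}$. At every query and at the output, each block $s$ beyond the counter is zero or satisfies $|\langle v_s,\lambda_s\rangle|<\delta\|\lambda_s\|$.

At such a query, the modification leaves $\omega$ unchanged in a neighborhood. The term $s=t+1$ is unchanged because $i\ne i_{t+1}$. For $s\ge t+2$, we have $\ell_{s-1}-\ell_s\le2\delta^2\omega<\gamma\omega$. So the modified and true functions agree near the query, and the two executions coincide.

**The gap.** If the executions coincide and the counter stays below $k$, the output satisfies $\ell_k\le\delta^2\omega$. Telescoping the terms $\ell_{t-1}-\ell_t$ and using $\omega\ge1$ gives

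$$
\Phi(\hat\lambda)\ge n+k(n-1)\gamma-\delta^2 .
$$

At the point with blocks $v_t/\delta$ and all other coordinates zero, we have $\omega=1$ and $\ell_t=1$ for all $t$. The value there is $n-1+kn\gamma$.

The gap is therefore at least $1-k\gamma-\delta^2\ge1/2>\epsilon GD$. The method succeeds with probability at most $5/16+n^{-3}<2/3$. Since $nk=\Omega(n\sqrt{r/\log n})$, the theorem follows. ∎
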